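# Stability of Oja's Subspace Rule by Factorization

Claude

*Autonomous unpublished manuscript*

This note gives a short proof of Karhunen's theorem on the gains for which Oja's PCA subspace rule stays bounded. After a few rows are appended to the weight matrix, a learning step becomes multiplication by two contractions, and the exact gain bounds can be read off. The same proof covers batch learning.

## 1 Introduction

A layer of $M$ linear neurons can learn the principal component (PCA) subspace of inputs $\mathbf x_k\in\mathbb R^L$ by the subspace rule of Oja (1989):

$$\mathbf W_{k+1}=\mathbf W_k+\mu_k[\mathbf I-\mathbf W_k\mathbf W_k^T]\mathbf x_k\mathbf x_k^T\mathbf W_k \tag{1.1}$$

Here $\mathbf W_k$ is the real $L\times M$ weight matrix and $\mu_k\ge0$ is the gain. The update is cubic in $\mathbf W_k$, so too large a gain can drive the weights to infinity.

The differential equation associated with 1.1 has been studied in detail (e.g., Chen *et al.* 1998), but boundedness of the discrete iterates needs a separate argument. For one neuron, sufficient conditions are given by Oja and Karhunen (1985, Lemma 5) and by Chou and Wang (2019, Lemma 5.1). The exact conditions for any $M$ are due to Karhunen (1994), whose proof is the only earlier one I know. He maximizes a quadratic form in $\mathbf W_{k+1}\mathbf W_{k+1}^T$ over both the test vector and the input, using Lagrange multipliers. He then treats eigenvalues above and below 1 separately, carries out a second maximization, and obtains the critical constant from a cubic equation.

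The proof below replaces these steps by one factorization, and uses only basic facts about symmetric matrices. Two of its ingredients are borrowed. Completing a contraction to an isometry is the standard construction of dilation theory (Halmos 1950). The fact that $\mathbf I-\mu\mathbf x\mathbf x^T$ is a contraction for $0\le\mu\|\mathbf x\|^2\le2$ is familiar from the normalized LMS algorithm (Nagumo and Noda 1967). To my knowledge, their combination to factor 1.1 is new.

## 2 The Main Theorem

We use the Euclidean norm for vectors and the spectral norm for matrices. Thus $\|\mathbf W\|^2$ is the largest eigenvalue of $\mathbf W\mathbf W^T$.

**Theorem 1** (Karhunen 1994). *Let $\lambda\ge2$. If $\|\mathbf W_k\|^2\le\lambda$ and*

$$0\le\mu_k\|\mathbf x_k\|^2\le\frac{2}{\lambda-1} \tag{2.1}$$

*then $\|\mathbf W_{k+1}\|^2\le\lambda$. Hence 1.1 is stable in both of the following cases.*

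*(a) If $\|\mathbf W_1\|^2\le2$ and $0\le\mu_k\|\mathbf x_k\|^2\le2$ at every step, then $\|\mathbf W_k\|^2\le2$ for all $k$.*

*(b) Let $\mathbf W_1$ be arbitrary, and put $\Lambda_k=\max\{2,\|\mathbf W_k\|^2\}$. If every step satisfies 2.1 with $\lambda=\Lambda_1$ or with $\lambda=\Lambda_k$, then $\|\mathbf W_k\|^2\le\Lambda_1$ for all $k$.*

*The bound 2.1 is exact. If $\|\mathbf W_k\|^2=\lambda$ and $m>2/(\lambda-1)$, there is an input for which the step with $\mu_k\|\mathbf x_k\|^2=m$ increases the norm, and repeating this input and gain makes the weights diverge.*

**Proof.** Drop the index $k$. Since $\lambda\mathbf I-\mathbf W^T\mathbf W$ is positive semidefinite, we may define

$$\mathbf V=\begin{bmatrix}\mathbf W\\ (\lambda\mathbf I-\mathbf W^T\mathbf W)^{1/2}\end{bmatrix},\qquad \mathbf z=\begin{bmatrix}\mathbf x\\ \mathbf 0\end{bmatrix},\qquad \mathbf S=\mathbf V\mathbf V^T-\mathbf I$$

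Then $\mathbf V^T\mathbf V=\lambda\mathbf I$, so $\mathbf S\mathbf V=(\lambda-1)\mathbf V$. The rule 1.1, applied to $\mathbf V$ with input $\mathbf z$, therefore factors:

$$\mathbf V-\mu\mathbf S\mathbf z\mathbf z^T\mathbf V=\frac{\mathbf S}{\lambda-1}\,\bigl[\mathbf I-(\lambda-1)\mu\,\mathbf z\mathbf z^T\bigr]\,\mathbf V \tag{2.2}$$

Because $\mathbf V\mathbf V^T/\lambda$ is an orthogonal projection, the first factor has eigenvalues $1$ and $-1/(\lambda-1)$. The second has eigenvalues $1$ and $1-(\lambda-1)\mu\|\mathbf x\|^2$. By $\lambda\ge2$ and 2.1, all these numbers lie in $[-1,1]$. Both factors are symmetric, so the matrix 2.2 has norm at most $\|\mathbf V\|=\sqrt\lambda$. Since $\mathbf z^T\mathbf V=\mathbf x^T\mathbf W$, its first $L$ rows form $\mathbf W_{k+1}$. Thus $\|\mathbf W_{k+1}\|^2\le\lambda$, and (a) and (b) follow by induction.

For exactness we use Karhunen's critical direction. Suppose that $\mathbf W\mathbf W^T\mathbf e=s\mathbf e$ with $\|\mathbf e\|=1$ and $s\ge\lambda$, and take $\mathbf x$ parallel to $\mathbf e$ with $\mu\|\mathbf x\|^2=m$. Then

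$$\mathbf W_{k+1}=[\mathbf I-m(s-1)\mathbf e\mathbf e^T]\,\mathbf W \tag{2.3}$$

Hence $\mathbf e$ is also an eigenvector of $\mathbf W_{k+1}\mathbf W_{k+1}^T$, with eigenvalue $[m(s-1)-1]^2s\ge qs$, where $q=[m(\lambda-1)-1]^2>1$. Starting from $s=\lambda$ and repeating gives $\|\mathbf W_{k+n}\|^2\ge q^n\lambda$. □

Case (a) is the first assertion of Karhunen's theorem. Case (b), together with exactness, is his second assertion, on the bound that the gain must obey when the largest eigenvalue exceeds 2. Necessity here refers to the worst input, since an input with $\mathbf W_k^T\mathbf x_k=\mathbf 0$ changes nothing at any gain.

The factorization also explains why the number 2 occurs twice in the theorem. The first factor in 2.2 is a contraction because $\lambda\ge2$, and the second because $(\lambda-1)\mu\|\mathbf x\|^2\le2$.

## 3 Example at the Critical Gain

Let $\mathbf W_k^T\mathbf W_k=2\mathbf I$ and $\mu_k=2/\|\mathbf x_k\|^2$. No rows need to be appended, and the factorization reads

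$$\mathbf W_{k+1}=[\mathbf W_k\mathbf W_k^T-\mathbf I]\left[\mathbf I-\frac{2\mathbf x_k\mathbf x_k^T}{\|\mathbf x_k\|^2}\right]\mathbf W_k \tag{3.1}$$

Both bracketed matrices are orthogonal reflections in subspaces. The relation $\mathbf W_k^T\mathbf W_k=2\mathbf I$ therefore persists for all nonzero inputs, and every weight vector keeps the length $\sqrt2$. This accounts for the circle of that radius in Figure 3 of Karhunen (1994). Reflections also appear in the Householder form of a different, explicitly orthogonalized version of Oja's rule (Abed-Meraim *et al.* 2000).

In this example every input direction is extremal, including those that are not eigenvectors of $\mathbf W_k\mathbf W_k^T$ when $L>M$. The reduction to eigenvectors in the original proof passes over such degenerate cases. They need no special treatment in 2.2.

## 4 Stability of Generalized Rules

The proof does not depend on $\mathbf x_k\mathbf x_k^T$ having rank one. Consider

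$$\mathbf W_{k+1}=\mathbf W_k+\mu_k[\mathbf I-\mathbf W_k\mathbf W_k^T]\mathbf C_k\mathbf W_k \tag{4.1}$$

where $\mathbf C_k$ is symmetric and positive semidefinite, for instance the correlation matrix of a batch of inputs.

**Corollary 1.** *The stability assertions of Theorem 1 hold for 4.1, with $\|\mathbf C_k\|$ in place of $\|\mathbf x_k\|^2$.*

**Proof.** In 2.2, replace $\mathbf z\mathbf z^T$ by the block diagonal matrix $\operatorname{diag}(\mathbf C_k,\mathbf 0)$. The first $L$ rows now give 4.1, and the eigenvalues of the second factor still lie in $[-1,1]$. □

Karhunen also considers the nonlinear rule

$$\mathbf W_{k+1}=\mathbf W_k+\mu_k[\mathbf I-\mathbf W_k\mathbf W_k^T]\mathbf x_k\,g(\mathbf x_k^T\mathbf W_k) \tag{4.2}$$

with $g$ acting componentwise. Let $g$ be odd and nondecreasing, with $|g(t)|\le|t|$. For $M=1$, this is 4.1 with $\mathbf C_k=\varphi_k\mathbf x_k\mathbf x_k^T$ for some $\varphi_k\in[0,1]$, so it is stable under the conditions of Theorem 1.

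His Corollary 1 asserts stability for every $M$. With several neurons, however, the columns receive different effective gains, and the conditions in (a) no longer suffice. To see this, let $g$ be the odd function equal to $0$ on $[0,1]$, to $2t-2$ on $[1,2]$, and to $t$ on $[2,\infty)$. Take $L=M=2$ and $\mu_k=2/\|\mathbf x_k\|^2$, and start from $\mathbf W_1=\sqrt2\,\mathbf I$ with $\mathbf x_1=(2,1)^T/\sqrt2$. Then

$$\mathbf W_2=\sqrt2\begin{bmatrix}-3/5&0\\-4/5&1\end{bmatrix}$$

and the second row shows that $\|\mathbf W_2\|^2>2$. From now on, repeat as input a principal eigenvector $\mathbf x$ of $\mathbf W_2\mathbf W_2^T$, scaled so that every nonzero entry of $\mathbf x^T\mathbf W_2$ has modulus at least 2. On these entries $g$ is the identity, so the step is 2.3 with $m=2$ and $s>2$. It multiplies $\mathbf x^T\mathbf W_k$ by $3-2s<-1$, so $g$ acts as the identity at all later steps too. The weights diverge by the last part of Theorem 1.

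## 5 Concluding Remarks

Every weight matrix of norm at most $\sqrt\lambda$ is the upper block of a matrix whose columns are orthogonal and have length $\sqrt\lambda$. In network terms, we add input lines that carry no signal and so do not affect the learning of the original weights. On the enlarged network, Oja's rule is a product of two contractions, and this gives the stability theorem with its exact constants. Like the original theorem, the result concerns boundedness only. Convergence to the PCA subspace requires further assumptions on the inputs and the gains.
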